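# Sharp Orders of Convergence in Time Optimal Control of Contraction Semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We approximate the problem of steering a linear system into a ball in minimum time. The system is governed by a contraction semigroup with distributed or well-posed boundary control, and the initial state and the centre of the ball lie in the domain of the generator. Neither controllability nor smoothing is assumed. Suppose that contractive systems on subspaces approximate the resolvent, the input operator and the data in norm up to $\delta_n$. Then, for almost every attainable radius, the error in the minimum time is $O(\delta_n^{1/3})$ in reflexive Banach spaces, $O(\delta_n^{2/5})$ in Hilbert spaces, and $O(\delta_n^{2/3})$ for unitary groups with uniformly bounded control operators. No exponent can be increased within its class, and no order holds in general if the semigroups are merely bounded by some $M>1$. In Hilbert spaces with a ball constraint, the optimal controls converge strongly where the switching function does not vanish, with a weighted error estimate for distributed control.

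## 1. INTRODUCTION

Let $E,V$ be real, reflexive, separable Banach spaces, let $A$ generate a $C_0$-semigroup $S(t)$ of contractions on $E$, and put $R=(I-A)^{-1}$. For a bounded operator $D:V\to E$ we study the system (C),

$$u(t)=S(t)u^0+L_tf,\qquad L_tf=(I-A)\int_0^tS(t-s)Df(s)\,ds. \tag{1.1}$$

We assume that, for some $1<q<\infty$, every $L_t$ is bounded from $L^q(0,t;V)$ into $E$. A control is *admissible* if its values lie in a fixed closed, bounded, convex set $U\subset V$ with $0\in U$. Let $u^0,u^1\in D(A)$ and write $y(t;f)=u(t)-u^1$. The minimum time for the radius $\varepsilon$ is

$$t(\varepsilon)=\inf\{t\ge0:\ \|y(t;f)\|\le\varepsilon\text{ for some admissible }f\}. \tag{1.2}$$

For $t\le T$, one obtains $L_tf$ by applying $L_T$ to $f$ delayed by $T-t$. Hence trajectories are continuous and $(t,f)\mapsto y(t;f)$ is weakly sequentially continuous. By weak compactness, a finite infimum in (1.2) is attained, and the nonincreasing function $t(\cdot)$ is right continuous.

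Put $\varepsilon_0=\|u^0-u^1\|$ and $\varepsilon_\infty=\inf\{\varepsilon>0:t(\varepsilon)<\infty\}$. We call $\varepsilon\in(\varepsilon_\infty,\varepsilon_0)$ *regular* if $t(\varepsilon')-t(\varepsilon)=O(|\varepsilon'-\varepsilon|)$ as $\varepsilon'\to\varepsilon$. By Lebesgue's theorem on monotone functions, almost every radius in this interval is regular.

*Distributed control* means $D=RB$ with $B:V\to E$ bounded, so that $L_tf=\int_0^tS(t-s)Bf(s)\,ds$. The boundary input maps $-\int_0^tAS(t-s)D_0f(s)\,ds$ of Hoppe [5], with $\|AS(t)D_0\|=O(t^{\theta-1})$, correspond to $D=(I-R)D_0$ and $q>1/\theta$. Well-posed hyperbolic boundary control is included as well.

Continuing [4], Hoppe [5; Thm. 4.1] obtains convergence of approximate minimum times for enlarged radii, and convergence of a subsequence of optimal controls. He assumes that the approximating systems are asymptotically uniformly exactly controllable, and he gives no order of convergence. This assumption can fail for standard discretizations even of exactly controllable wave equations (cf. [15]).

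The error estimates and perturbation results in [1], [3], [7], [10], [13], [14] concern parabolic equations. For waves, a numerical method for time optimal control is studied in [9], and rates for unconstrained exact controls at a fixed time are given in [2]. We know of no earlier order of convergence for minimum times of infinite dimensional systems without smoothing. The obstacle is that their reachable sets need not be compact, in which case finite dimensional reachable sets cannot converge to them in the Hausdorff metric.

Let $E_n\subset E$ be closed subspaces with uniformly bounded projections $P_n$. Let $A_n$ generate a contraction semigroup $S_n(t)$ on $E_n$, and put $R_n=(I-A_n)^{-1}P_n$. Bounded operators $D_n:V\to E_n$ and data $u_n^0,u_n^1\in E_n$ define systems $(C_n)$, and thereby $L_{t,n}$, $y_n(t;f)$ and $t_n(\varepsilon)$. Each $L_{t,n}$ is assumed bounded on $L^q$, but no uniformity in $n$ is required. Our consistency condition is

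$$\|R_n-R\|+\|D_n-D\|+\|u_n^0-u^0\|+\|u_n^1-u^1\|\le\delta_n,\qquad 0<\delta_n\to0. \tag{1.3}$$

We distinguish three cases, each with an order $\rho_n$ and an averaging length $\tau_n$.

| Case | Further assumptions | $\rho_n$ | $\tau_n$ |
|---|---|---|---|
| $(H_1)$ | none | $\delta_n^{1/3}$ | $\delta_n^{1/3}$ |
| $(H_2)$ | $E$ is a Hilbert space and the $P_n$ are orthogonal | $\delta_n^{2/5}$ | $\delta_n^{2/5}$ |
| $(H_3)$ | those of $(H_2)$; $S,S_n$ are unitary groups; $D=RB$, $D_n=R_nB_n$ with $B,B_n$ uniformly bounded | $\delta_n^{2/3}$ | $\delta_n^{1/3}$ |

Theorem 4.1 gives $t_n(\varepsilon)-t(\varepsilon)=O(\rho_n)$ at every regular radius. Theorem 4.2 treats the controls, and Theorem 4.3 shows that the three exponents are sharp.

Compared with [5], we drop controllability and analyticity. In order to obtain rates we require subspaces, norm convergence, data in $D(A)$ and contractivity. Theorem 4.3 shows that contractivity cannot be omitted. For the parabolic problems cited above, we claim no improvement of the known orders.

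The method is to average an optimal control of either system in time and insert it into the other. Mollification combined with convexity is familiar from Krylov's estimates for Bellman equations [8]. Lemma 3.1 is a standard error estimate in the manner of [12] (see also [6]). The exponents $2/5$ and $2/3$ come from Lemma 2.2: averaging lowers the norm of the final defect by enough to absorb the leading part of the approximation error.

## 2. TIME AVERAGES OF CONTROLS AND SEMIGROUPS

Fix $T>0$ and an even probability density $\psi\in C_c^\infty(-1,1)$. Put $\psi_\tau(\sigma)=\tau^{-1}\psi(\sigma/\tau)$ for $0<\tau\le1/2$. Positive constants $c,C$ are independent of $n$, $\tau$, $t\le T$ and the admissible controls, and $n$ is always sufficiently large.

Let $f$ be admissible on $[0,t]$. Under $(H_1)$ or $(H_2)$ we extend $f$ by zero and set

$$t'=t+2\tau,\qquad \tilde f(s)=(\psi_\tau*f)(s-\tau),\qquad \bar S=\int\psi_\tau(\sigma)S(\tau+\sigma)\,d\sigma. \tag{2.1}$$

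Under $(H_3)$ we assume $t\ge\tau$, extend $f$ by even reflection at $0$ and at $t$, and set

$$t'=t,\qquad \tilde f=\psi_\tau*f,\qquad \bar S=\int\psi_\tau(\sigma)S(\sigma)\,d\sigma. \tag{2.2}$$

In both cases $\tilde f$ is admissible on $[0,t']$, and $\|\tilde f\|_{C^j}\le C\tau^{-j}$ for $j\le2$.

**Lemma 2.1.** *We have $y(t';\tilde f)=\bar Sy(t;f)+b$ with $\|b\|\le C\tau$. Under $(H_3)$, also $\|Rb\|\le C\tau^2$. The constant depends only on the graph norms of $u^0,u^1$ and, under $(H_3)$, on bounds for $B$ and $U$.*

**Proof.** For (2.1), delaying $f$ by $\tau-\sigma$ produces the state $S(\tau+\sigma)L_tf$ at time $t'$, starting from zero. Thus $L_{t'}\tilde f=\bar SL_tf$, and

$$b=(S(2\tau)-\bar S)S(t)u^0+(\bar S-I)u^1=O(\tau).$$

For (2.2), put $w=S(t)u^0-u^1$. A change of variables gives

$$b=(I-\bar S)w+\int\psi_\tau(\sigma)\big(I_0(\sigma)-I_t(\sigma)\big)d\sigma,\qquad I_a(\sigma)=\int_{a-\sigma}^aS(t-\sigma-s)Bf(s)\,ds.$$

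All terms are $O(\tau)$. Since $S(\sigma)Rw$ has a bounded second derivative and $\psi$ is even, $R(I-\bar S)w=O(\tau^2)$. Since $RS(\cdot)$ is Lipschitz in the operator norm,

$$RI_a(\sigma)=RS(t-a)B\int_{a-\sigma}^af(s)\,ds+O(\tau^2).$$

For $a=0$ and $a=t$ the last integral is odd in $\sigma$, so its average vanishes. #

We use the dilation theorem of Sz.-Nagy [11; Thm. I.8.1]: a contraction semigroup on a Hilbert space $E$ has the form $S(\sigma)=PW(\sigma)|_E$ for $\sigma\ge0$, where $W$ is a strongly continuous unitary group on a larger Hilbert space and $P$ is the orthogonal projection onto $E$. Then $S^*(\sigma)=PW(-\sigma)|_E$. Under $(H_3)$ we take $W=S$.

After complexification, let $\mu_y$ be the spectral measure given by $(W(\sigma)y,y)=\int \mathrm e^{i\sigma\xi}d\mu_y(\xi)$, and put

$$Q_\tau(y)=\int\min(1,\tau^2\xi^2)\,d\mu_y(\xi).$$

**Lemma 2.2.** *Under $(H_2)$ or $(H_3)$, for all $y,e\in E$,*

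$$\|\bar Sy-y\|^2+\|S^*(\tau)y-y\|^2\le CQ_\tau(y), \tag{2.3}$$

$$\|\bar Sy+e\|^2+cQ_\tau(y)\le\|y\|^2+2\|y\|\|Re\|+C\big(\|e\|^2+\tau^{-2}\|Re\|^2\big). \tag{2.4}$$

*The constants depend only on $\psi$. The same estimates hold for $S_n,R_n$, with $y\in E_n$ and $e\in E$.*

**Proof.** Write $Q=Q_\tau(y)$. The operators $\bar S$, $S^*(\tau)$ and $(I-\tau A^*)^{-1}$ are compressions of the spectral multipliers

$$\mathrm e^{i\tau\xi}\hat\psi(\tau\xi)\quad[\text{resp. }\hat\psi(\tau\xi)],\qquad \mathrm e^{-i\tau\xi},\qquad(1+i\tau\xi)^{-1}.$$

Each differs from $1$ by at most $C\min(1,|\tau\xi|)$. This proves (2.3), and also $\|z-y\|^2\le CQ$ for $z=(I-\tau A^*)^{-1}y$.

The density $\psi$ has positive variance, $|\hat\psi(\xi)|<1$ for $\xi\neq0$, and $\hat\psi$ vanishes at infinity. Therefore $1-|\hat\psi(\xi)|^2\ge2c\min(1,\xi^2)$, whence

$$\|\bar Sy\|^2\le\|y\|^2-2cQ.$$

Next,

$$(\bar Sy,e)=(\bar Sy-z,e)+((I-A^*)z,Re),\qquad (I-A^*)z=z-\tau^{-1}(z-y).$$

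Since $\|z\|\le\|y\|$, we obtain

$$|(\bar Sy,e)|\le\|y\|\|Re\|+CQ^{1/2}\big(\|e\|+\tau^{-1}\|Re\|\big).$$

Expanding the square and applying Young's inequality gives (2.4). For $S_n$, use $(\bar S_ny,e)=(\bar S_ny,P_ne)$ and $R_nP_n=R_n$. #

## 3. ERROR ESTIMATES FOR INPUT MAPS AND REACHABLE STATES

**Lemma 3.1.** *Let $u,u_n$ be trajectories of (C), $(C_n)$ on $[0,t']$, $t'\le T+1$, with arbitrary initial values and the same control $f\in C^1$. Put $e=u_n-u$.*

(i) *If $u\in C^1$, then $\|R_ne\|_{C^0}\le C\big(\|e(0)\|+\delta_n\|f\|_{C^0}+\delta_n\|u\|_{C^1}\big)$.*

(ii) *If $u\in C^2$, then $\|e\|_{C^0}\le C\big(\|e(0)\|+\delta_n\|f\|_{C^1}+\delta_n\|u\|_{C^2}\big)$.*

**Proof.** By (1.1), $(Ru)'-Ru+u=Df$, and likewise for $u_n$. Hence $v=R_ne$ satisfies

$$v'-v+e=r,\qquad r=(D_n-D)f+(R-R_n)(u'-u). \tag{3.1}$$

Applying $P_n$ gives $v'=A_nv+P_nr$, and variation of constants proves (i). If $u\in C^2$, then $r\in C^1$ and

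$$v'(s)=S_n(s)v'(0)+\int_0^sS_n(s-\sigma)P_nr'(\sigma)\,d\sigma.$$

By (3.1), $v'(0)=r(0)+v(0)-e(0)$ and $e=r+v-v'$. This proves (ii). #

From now on $\tau=\tau_n$, unless stated otherwise.

**Lemma 3.2.** *For admissible $f$, the error $e=y_n(t';\tilde f)-y(t';\tilde f)$ satisfies*

$$\|e\|\le C\delta_n\tau^{-2},\qquad \|Re\|+\|R_ne\|\le C\delta_n\tau^{-1}. \tag{3.2}$$

**Proof.** Since $\|Re\|\le\|R_ne\|+\delta_n\|e\|$ and $\delta_n\tau^{-2}\le1$, it suffices to estimate $e$ and $R_ne$. The targets contribute $O(\delta_n)$.

Consider first a free motion. Let $x\in D(A)$ have graph norm at most $C$, and let $x_n\in E_n$ satisfy $\|x_n-x\|\le C\delta_n$. The element $x'=(I-\delta_n^{1/2}A)^{-1}x$ satisfies

$$\|x'-x\|\le C\delta_n^{1/2},\qquad\|Ax'\|\le C,\qquad\|A^2x'\|\le C\delta_n^{-1/2}.$$

Compare $S_n(\cdot)x_n$ with $S(\cdot)x$ by Lemma 3.1(i), and with $S(\cdot)x'$ by Lemma 3.1(ii). This yields

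$$\|R_n(S_n(s)x_n-S(s)x)\|\le C\delta_n,\qquad\|S_n(s)x_n-S(s)x\|\le C\delta_n^{1/2}. \tag{3.3}$$

These bounds are within (3.2), because $\tau\le\delta_n^{1/4}$. This settles the initial states.

It remains to treat the input maps. For (2.1), $\tilde f$ is smooth and vanishes near $0$. Thus $(d/ds)^jL_s\tilde f=L_s\tilde f^{(j)}=O(\tau^{-j})$, and Lemma 3.1 applies.

For (2.2), put $x=RB\tilde f(0)$ and $u(s)=S(s)x+L_s\tilde f$. Then

$$u'(s)=S(s)x+L_s\tilde f',\qquad u''(s)=S(s)\big(Ax+B\tilde f'(0)\big)+L_s\tilde f'',$$

so $\|u\|_{C^j}\le C\tau^{-j}$ for $j\le2$. Moreover $\|P_nx-x\|\le C\delta_n$, since $(I-P_n)R=(I-P_n)(R-R_n)$. Apply Lemma 3.1 with $u_n(0)=P_nx$, and subtract the free motions by means of (3.3). #

Only the bound for $L_t$ was used here, not that for $L_{t,n}$. We can now transfer controls in both directions.

**Theorem 3.3.** *Let $f$ be admissible on $[0,t]$, where $t\le T$ and, under $(H_3)$, $t\ge\tau_n$. Let $(y,\tilde y)$ be either of the pairs*

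$$\big(y(t;f),\,y_n(t';\tilde f)\big),\qquad\big(y_n(t;f),\,y(t';\tilde f)\big),$$

*and suppose $\|y\|\le\varepsilon_0$. Then $\|\tilde y\|^2\le\|y\|^2+C\rho_n$. Under $(H_2)$ or $(H_3)$ we even have*

$$\|\tilde y\|^2+c\|\tilde y-y\|^2\le\|y\|^2+C\rho_n. \tag{3.4}$$

**Proof.** Replacing $u_n^i$ by $R_n(I-A)u^i$, $i=0,1$, changes all $y_n(t;f)$ by $O(\delta_n)$, which does not affect the assertions. We may therefore assume that $\|A_nu_n^i\|\le C$. Lemma 2.1 then holds uniformly for $(C_n)$, and the two pairs are treated identically.

For the first pair, $\tilde y=\bar Sy+b+e$, with $b$ and $e$ as in Lemmas 2.1 and 3.2.

Under $(H_1)$, the triangle inequality gives $\|\tilde y\|\le\|y\|+C(\tau+\delta_n\tau^{-2})\le\|y\|+C\delta_n^{1/3}$.

Under $(H_2)$, we apply (2.4) to $\bar Sy+e$ and then add $b$:

$$\|\tilde y\|^2+cQ_\tau(y)\le\|y\|^2+C\big(\tau+\delta_n\tau^{-1}+\delta_n^2\tau^{-4}\big)\le\|y\|^2+C\delta_n^{2/5}.$$

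Under $(H_3)$ we have $\delta_n=\tau^3$, so $\|b+e\|\le C\tau$ and $\|R(b+e)\|\le C\tau^2$. Applying (2.4) to $\bar Sy+(b+e)$ gives

$$\|\tilde y\|^2+cQ_\tau(y)\le\|y\|^2+C\delta_n^{2/3}.$$

In the last two cases, (2.3) shows that $\|\tilde y-y\|^2\le C(Q_\tau(y)+\rho_n)$. This yields (3.4). #

## 4. ORDERS OF CONVERGENCE FOR MINIMUM TIMES AND OPTIMAL CONTROLS

**Theorem 4.1.** *Assume (1.3) and one of $(H_1)$–$(H_3)$. Let $0<\varepsilon<\varepsilon_0$ and $t(\varepsilon)<\infty$. There is a constant $K$ with the following properties.*

(i) *We have $t_n(\varepsilon+K\rho_n)\le t(\varepsilon)+K\rho_n$ for large $n$, and $t_n(\varepsilon+K\rho_n)\to t(\varepsilon)$.*

(ii) *If $\varepsilon>\varepsilon_\infty$, then for large $n$*

$$t(\varepsilon+K\rho_n)-K\rho_n\le t_n(\varepsilon)\le t(\varepsilon-K\rho_n)+K\rho_n. \tag{4.1}$$

*In particular, $t_n(\varepsilon)\to t(\varepsilon)$ for all but countably many such radii.*

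(iii) *For every regular radius, hence for almost every $\varepsilon\in(\varepsilon_\infty,\varepsilon_0)$,*

$$|t_n(\varepsilon)-t(\varepsilon)|=O(\rho_n).$$

**Proof.** Choose $0<\varepsilon_1\le\varepsilon<\varepsilon_2<\varepsilon_0$ with $t(\varepsilon_1)<\infty$, taking $\varepsilon_1<\varepsilon$ if $\varepsilon>\varepsilon_\infty$. Put $T=t(\varepsilon_1)+1$.

Under $(H_3)$, all trajectories move by at most $C(t+\delta_n)$ up to time $t$. Reaching the radius $\varepsilon_2$ therefore takes a time bounded away from zero, so the condition $t\ge\tau_n$ is met. In all three cases $t'-t\le2\rho_n$.

Apply Theorem 3.3 to optimal controls of either system. For a suitable $K$ and all $\eta\in[\varepsilon_1,\varepsilon_2]$ we obtain

$$t_n(\eta+K\rho_n)\le t(\eta)+K\rho_n, \tag{4.2}$$

$$t(\eta+K\rho_n)\le t_n(\eta)+K\rho_n\qquad\text{if }t_n(\eta)\le T. \tag{4.3}$$

Taking $\eta=\varepsilon$ in (4.2) and $\eta=\varepsilon+K\rho_n$ in (4.3) proves (i), because $t(\cdot)$ is right continuous. Taking $\eta=\varepsilon-K\rho_n$ in (4.2) and $\eta=\varepsilon$ in (4.3) proves (4.1). A monotone function has at most countably many discontinuities, which completes (ii). Finally, (iii) follows from (4.1). #

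**Remark 1.** The proof is constructive. The average $\tilde f_n$ of an optimal control of $(C_n)$ steers the given system (C) to within $\varepsilon+K\rho_n$ of $u^1$, in time at most $t_n(\varepsilon)+2\rho_n$.

**Remark 2.** In two familiar situations all radii in $(0,\varepsilon_0)$ are regular. If $u^1=0$ and $\|S(t)\|\le \mathrm e^{-\omega t}$ with $\omega>0$, then $t(\varepsilon \mathrm e^{-\omega s})\le t(\varepsilon)+s$. If $B=I$, $U$ is the unit ball and $\kappa=1-\|Au^1\|>0$, the control $-Au^1-\kappa S(s)y/\varepsilon$ turns a defect $y$ of norm $\varepsilon$ into $(1-\kappa s/\varepsilon)S(s)y$. Hence $t(\varepsilon-\kappa s)\le t(\varepsilon)+s$.

We turn to the controls. For $\varepsilon$ as in Theorem 4.1, let $t^*=t(\varepsilon)$, let $f^*$ be optimal, and put $y^*=y(t^*;f^*)$. For Hilbert spaces $E,V$, the *switching function* is $p=-L_{t^*}^*y^*\in L^1(0,t^*;V)$.

**Theorem 4.2.** *Assume (1.3) and $(H_2)$ or $(H_3)$, and let $U$ be the unit ball of a Hilbert space $V$. Suppose $\varepsilon_n\to\varepsilon$ and $t_n^*=t_n(\varepsilon_n)\to t^*$. Let $f_n$ be corresponding optimal controls, extended by zero.*

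(i) *For the whole sequence, $y_n(t_n^*;f_n)\to y^*$ strongly and $\int_0^{t^*}\|p\|\,\|f_n-f^*\|^2ds\to0$.*

(ii) *Suppose that (C) has distributed control and $|\varepsilon_n-\varepsilon|+|t_n^*-t^*|=O(\rho_n)$, as is the case if $\varepsilon_n=\varepsilon$ is regular. Then*

$$\|y_n(t_n^*;f_n)-y^*\|^2+\int_0^{t^*}\|p\|^2\|f_n-f^*\|^2ds=O(\rho_n).$$

(iii) *If, in addition, $V=E$, $B=I$ and $\varepsilon>\varepsilon_\infty$, then $\|f_n-f^*\|_{L^2(0,t^*;V)}=O(\rho_n^{1/2})$.*

**Proof.** By continuity of trajectories and minimality of $t^*>0$, we have $\|y(t^*;f)\|\ge\varepsilon=\|y^*\|$ for all admissible $f$. Thus $f^*$ maximizes $\int(p,f)\,ds$, which means $\|p\|f^*=p$ a.e. With $\Gamma(f)=\int_0^{t^*}(\|p\|-(p,f))\,ds\ge0$ it follows that

$$\|y(t^*;f)\|^2=\varepsilon^2+2\Gamma(f)+\|y(t^*;f)-y^*\|^2. \tag{4.4}$$

Let $f$ be admissible on $[0,t^*+\sigma]$, where $|\sigma|$ is small, and extend it by zero. Then

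$$y(t^*+\sigma;f)-y(t^*;f(\cdot+\sigma))=\big(S(t^*+\sigma)-S(t^*)\big)u^0+S(t^*)L_{\max(\sigma,0)}f. \tag{4.5}$$

This is $O(|\sigma|^\nu)$, where $\nu=1/q$ in general and $\nu=1$ for distributed control.

Let $\tilde f_n$ be the average of $f_n$ on its interval $[0,t_n']$, extended by zero. Put

$$\sigma_n=t_n'-t^*,\qquad\hat f_n=\tilde f_n(\cdot+\sigma_n),\qquad\eta_n=\rho_n+|\varepsilon_n-\varepsilon|+|\sigma_n|^\nu.$$

Combining (3.4), (4.5) and (4.4) gives

$$\Gamma(\hat f_n)+\|y_n(t_n^*;f_n)-y^*\|^2\le C\eta_n. \tag{4.6}$$

This proves the assertions about the states.

To pass from $\hat f_n$ to $f_n$, write $\hat f_n(s)=\int_0^{t_n^*}k_n(s,s')f_n(s')\,ds'$ for $0<s<t^*$. The kernel is nonnegative, has both marginals at most $1$, and vanishes for $|s-s'|>\beta_n:=2\tau_n+|\sigma_n|$. Before the shift by $\sigma_n$, its integral in $s$ equals $1$, for both (2.1) and (2.2). The shift removes a total mass of at most $|\sigma_n|$.

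Put $p_n(s')=\int_0^{t^*}k_n(s,s')p(s)\,ds$, and extend $p,p_n$ by zero. Then

$$\|p_n\|_{L^1}\le\|p\|_{L^1},\qquad\int(p_n,f_n)\,ds=\int(p,\hat f_n)\,ds. \tag{4.7}$$

If $p$ is continuous on $[0,t^*]$ with modulus $\omega$, the properties of $k_n$ give

$$\|p_n-p\|_{L^2}^2\le C\big(\omega(\beta_n)^2+|\sigma_n|+|t_n^*-t^*|\big). \tag{4.8}$$

(i) The maps $p\mapsto p_n$ are contractions in $L^1$, so (4.8) and density imply $p_n\to p$ in $L^1$. Hence $\Gamma(f_n)\le\Gamma(\hat f_n)+\|p_n-p\|_{L^1}\to0$. It remains to note that $\|p\|\|f_n-f^*\|^2\le2(\|p\|-(p,f_n))$.

(ii) Now $p(s)=-B^*S^*(t^*-s)y^*$. To estimate $\omega$, we average $f^*$ itself with an arbitrary small $\tau$.

Under $(H_2)$, Lemma 2.1 and (4.5) give $\|\bar Sy^*\|\ge\varepsilon-C\tau$. So (2.4) with $e=0$ yields $Q_\tau(y^*)\le C\tau$. Under $(H_3)$ we have $\|\bar Sy^*+b\|\ge\varepsilon$, and (2.4) with $e=b$ yields $Q_\tau(y^*)\le C\tau^2$.

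By (2.3), $\omega(\tau)^2\le C\tau$ in the first case and $\omega(\tau)^2\le C\tau^2$ in the second. In both cases (4.8) is $O(\rho_n)$. Since the $p_n$ are uniformly bounded, (4.7) and (4.6) give

$$\int\big\|\,\|p_n\|f_n-p_n\big\|^2ds\le2\int\|p_n\|\big(\|p_n\|-(p_n,f_n)\big)ds\le C\Gamma(\hat f_n)\le C\rho_n.$$

Finally, $\|p\|(f_n-f^*)=\|p\|f_n-p$ differs from $\|p_n\|f_n-p_n$ by at most $2\|p_n-p\|$.

(iii) It suffices to show that the continuous function $p$ has no zero. Otherwise $S^*(t)y^*=0$ for all $t\ge t^*$. The identity (4.5), valid for every $\sigma\ge0$, then gives

$$(y^*,y(t^*+\sigma;f))=(y^*,y(t^*;f(\cdot+\sigma)))\ge\varepsilon^2$$

for all admissible $f$. No radius below $\varepsilon$ could be reached, contrary to $\varepsilon>\varepsilon_\infty$. #

**Theorem 4.3.** *For each of the following statements there are a system with distributed control, approximations satisfying (1.3), and an interval of regular radii on which the statement holds.*

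(i) *For prescribed $\gamma>1/3$: $(H_1)$ holds and $\delta_n^{-\gamma}|t_n(\varepsilon)-t(\varepsilon)|\to\infty$.*

(ii) *$(H_2)$ holds and $\liminf\delta_n^{-2/5}|t_n(\varepsilon)-t(\varepsilon)|>0$.*

(iii) *$(H_3)$ holds and $\delta_n^{-\gamma}|t_n(\varepsilon)-t(\varepsilon)|\to\infty$ for all $\gamma>2/3$.*

(iv) *For prescribed $M>1$ and a prescribed positive function $\Phi$ with $\Phi(0+)=0$: $(H_3)$ holds, except that the groups are only bounded by $M$, and $|t_n(\varepsilon)-t(\varepsilon)|/\Phi(\delta_n)\to\infty$.*

**Proof.** Complex spaces are regarded as real ones. We always take $E_n=E$ and unperturbed data.

The first three examples have a common form. Let $A_0$ generate a contraction semigroup $S_0$ on a space $H$. Give $E=\mathbb R\oplus H\oplus H$ the $\ell^\alpha$-sum norm, $1<\alpha\le2$. The system (C) is

$$a'=g_0,\qquad x'=A_0x+g,\qquad z'=A_0z,\qquad |g_0|\le1,\quad\|g\|\le1,$$

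with $u^0=0$ and $u^1=(2,0,w)$, $w\in D(A_0)$. For $\varepsilon^\alpha=\|w\|^\alpha+l^\alpha$ with $0<l<1$ we have $t(\varepsilon)=2-l$, so these radii are regular.

In $(C_n)$ the last equation becomes $z'=A_0z+F_nx$, where $F_n$ commutes with $S_0$ and $\|F_n\|\to0$. If $\|S_0(t)\|\le \mathrm e^{-t}$, this system is contractive for large $n$, and (1.3) holds whenever

$$\delta_n\ge C\|(I-A_0)^{-1}F_n(I-A_0)^{-1}\|. \tag{4.9}$$

Let $\chi(s)=\frac12\min(s,1-s)$ and $\|x_0\|\le1$. The control $g=\chi'S_0(\cdot)x_0$ on $[0,1]$ produces $x=\chi S_0(\cdot)x_0$. It therefore moves $(x,z)$ from $0$ to $(0,z_n)$, where

$$z_n=\tfrac18F_nS_0(1)x_0.$$

Suppose $\Delta_n:=\|w\|^\alpha-\|w-z_n\|^\alpha>0$. Take $g_0=1$ and carry out this motion during the last unit of time. For large $n$ we find

$$t_n(\varepsilon)\le2-(l^\alpha+\Delta_n)^{1/\alpha}\le t(\varepsilon)-c\Delta_n. \tag{4.10}$$

(i) Choose $\alpha<3\gamma$, $H=\ell^\alpha(\mathbb C)$, $A_0=\operatorname{diag}(-1+i2^j)$ and $w_j=j^{-1}2^{-j}$. Let $F_n$ be $8\mathrm e\,w_n$ times the $n$-th coordinate projection. By (4.9) we may take $\delta_n=C8^{-n}$. For a suitable unit vector $x_0$, $z_n$ is the $n$-th coordinate projection of $w$. Thus $\Delta_n=n^{-\alpha}2^{-\alpha n}$, and (4.10) proves (i).

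(ii) Take $\alpha=2$ and $H=L^2(0,\infty)$. Let $\partial=d/d\xi$, with domain $H^1(0,\infty)$, be the generator of the left shift. Put

$$A_0=\partial-I,\qquad w(\xi)=\mathrm e^{-\xi},\qquad F_n=n^{-1/2}\big[\partial(n-\partial)^{-1}\big]^2.$$

Since $\|(2-\partial)^{-1}\partial(n-\partial)^{-1}\|\le2/n$, we may take $\delta_n=Cn^{-5/2}$.

The unit vector $v(\xi)=\sqrt{2n}\,\mathrm e^{-n\xi}$ satisfies $F_nv=\frac14n^{-1/2}v$. Let $x_0$ be its right translate by $1$. Then $z_n=\kappa n^{-1/2}v$ with $\kappa=1/(32\mathrm e)$, and

$$\Delta_n=\frac{2\sqrt2\,\kappa}{n+1}-\frac{\kappa^2}{n}\ge\frac\kappa n\ge c\,\delta_n^{2/5}.$$

(iii) Take $\alpha=2$, $H=\ell^2(\mathbb C)$, $A_0=\operatorname{diag}(i2^j)$ and $w$ as in (i). Let $F_n$ be $8w_n$ times the $n$-th coordinate projection. To make $S_n$ unitary, we also change the second equation of $(C_n)$ to $x'=A_0x-F_nz+g$.

The generators then differ on a single block, whose eigenvalues change from $i2^n$ to $i(2^n\pm8w_n)$. By the resolvent identity we may take $\delta_n=C8^{-n}$. The motion above is produced by $g=\chi'S_0(\cdot)x_0+F_nz$, which is admissible for large $n$. So (4.10) holds with $\Delta_n=n^{-2}4^{-n}$.

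(iv) Let $H=\ell^2(\mathbb C)$ and $A_0=\operatorname{diag}(iN_j)$ with $0<N_j\uparrow\infty$. Fix $\zeta\in H$ with all coordinates nonzero, and give $E=\mathbb R\oplus\mathbb R\oplus H$ the Hilbert norm

$$\|(a,b,x)\|^2=a^2+\big(b+(\zeta,x)\big)^2+\|x\|^2.$$

Consider $a'=g_0$, $b'=0$, $x'=A_0x+g$ under the same constraints, with $u^0=0$ and $u^1=(2,1,0)$. The group is bounded by $M$ if $\|\zeta\|$ is small. In $(C_n)$ we replace $g$ by $\pi_ng$, where $\pi_n$ retains the first $n$ coordinates. We may take $\delta_n=C/N_{n+1}$.

The minimum of $(1-(\zeta,x))^2+\|x\|^2$ is $(1+\|\zeta\|^2)^{-1}$. It is attained at a point of norm at most $1/2$, which is reachable at every time $t\ge1$. For $(C_n)$ the same holds with $\pi_n\zeta$ in place of $\zeta$. Hence, for $\varepsilon^2=(1+\|\zeta\|^2)^{-1}+l^2$ with $0<l<1$,

$$t(\varepsilon)=2-l,\qquad t_n(\varepsilon)-t(\varepsilon)\ge c\|\zeta-\pi_n\zeta\|^2.$$

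It remains to let $N_j$ grow so fast that $\Phi(\delta_n)=o(\|\zeta-\pi_n\zeta\|^2)$. #

## 5. APPLICATIONS

Let $\Omega$ be a convex polygon or polyhedron. Let $X_n\subset H_0^1(\Omega)$ consist of the piecewise linear functions on shape regular meshes of size $h_n\to0$. Denote by $G$ the solution operator of the Dirichlet problem for $-\Delta$, by $G_n$ its Galerkin approximation, and by $\Pi_n$ the Ritz projection. The standard estimates (cf. [12]) are

$$\|(G-G_n)w\|_{L^2}+h_n\|(G-G_n)w\|_{H^1}\le Ch_n^2\|w\|_{L^2},\qquad\|v-\Pi_nv\|_{L^2}\le Ch_n\|v\|_{H^1}. \tag{5.1}$$

In the examples below, $Z=A^{-1}$ and $Z_n=A_n^{-1}P_n$ are bounded and skew-adjoint. Since $R=I-(I-Z)^{-1}$, and likewise for $R_n$, we have $\|R_n-R\|\le\|Z_n-Z\|$. We take $u_n^i=P_nu^i$ and, for distributed control, $B_n=P_nB$. In that case (1.3) holds with $\delta_n=C\|Z_n-Z\|$.

We begin with the Schrödinger equation $u'=i\Delta u+Bf$ in $L^2(\Omega)$, with $u^0,u^1\in H^2\cap H_0^1$. Here $B$ is any bounded operator, for instance multiplication by the indicator function of an arbitrary control region. The Galerkin scheme satisfies $(H_3)$, and $\|Z_n-Z\|=\|G_n-G\|\le Ch_n^2$. At every regular radius, therefore,

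$$|t_n(\varepsilon)-t(\varepsilon)|=O(h_n^{4/3}). \tag{5.2}$$

Next consider the wave equation $v''=\Delta v+B_0f$, with $B_0:V\to L^2(\Omega)$ bounded. The state space is $E=H_0^1\times L^2$ with the energy norm, and the data lie in $(H^2\cap H_0^1)\times H_0^1$. For $E_n=X_n\times X_n$ we have

$$Z(v,w)=(-Gw,v),\qquad Z_n(v,w)=(-G_nw,\Pi_nv).$$

By (5.1), $(H_3)$ holds with $\delta_n=Ch_n$. At every regular radius,

$$|t_n(\varepsilon)-t(\varepsilon)|=O(h_n^{2/3}). \tag{5.3}$$

Neither (5.2) nor (5.3) requires a geometric condition on the control region or a filtering of high frequencies. If $U$ is the unit ball of a Hilbert space, Theorem 4.2(ii) gives the orders $h_n^{2/3}$ and $h_n^{1/3}$, respectively, for the final states and for $\|p\|(f_n-f^*)$ in $L^2$.

As an example of boundary control, take the string $v_{tt}=v_{xx}$ on $(0,1)$ with $v(0,t)=0$ and $v_x(1,t)=f(t)$, in the energy space and with data in $D(A)$. By d'Alembert's formula, $L_t$ is bounded on $L^2$. Here $Df=f\cdot(w,w)$, where $w''=w$, $w(0)=0$ and $w'(1)=1$. For linear elements, $D_n$ is obtained by replacing $w$ with its Galerkin approximation, so $\|D_n-D\|\le Ch_n$. The estimates (5.1) remain valid for these boundary conditions. Thus $(H_2)$ holds with $\delta_n=Ch_n$, and the minimum times converge with order $h_n^{2/5}$ at every regular radius.

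Theorem 4.3 concerns the classes $(H_1)$–$(H_3)$. We do not claim that the orders are optimal for these particular schemes, or for the controls.
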